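# Infinite horizon minimizers and spatial chaos in the Swift–Hohenberg equation outside a discrete set of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary Swift–Hohenberg equation $(1+d^2/dt^2)^2w=\lambda w-w^3$, $\lambda>0$, is the Euler–Lagrange equation of the basic model of a second-order material. Periodic states have lower mean energy than all constants precisely when $\lambda<\lambda^*$, where $\lambda^*\ge 3+\sqrt6$. We prove that for all these $\lambda$, with the possible exception of finitely many values or of a sequence tending to zero, the ground state has a transversal homoclinic orbit. Hence the equation has positive topological entropy for parameters arbitrarily close to the onset $\lambda=0$. For the same parameters, almost every initial state admits infinitely many good solutions. The proof uses minimizers on a half-line and needs no asymptotic expansions or computer assistance.

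## 1. Introduction

The equilibrium theory of second-order materials [6, 14, 16] studies energies on unbounded intervals whose density depends on $w,w',w''$. Its basic example is

$$f_\lambda(w,p,r)=\tfrac12r^2-p^2+\psi_\lambda(w),\qquad \psi_\lambda(w)=\tfrac14w^4+\tfrac12(1-\lambda)w^2,\qquad \lambda>0. \tag{1.1}$$

The equilibria of this material are the solutions of the stationary Swift–Hohenberg equation

$$w''''+2w''+\psi_\lambda'(w)=0, \tag{1.2}$$

which has the first integral

$$H=\tfrac12(w'')^2-w'w'''-(w')^2-\psi_\lambda(w).$$

Much is known about optimal configurations. The least long-run average energy

$$\mu(\lambda)=\inf_w\ \liminf_{T\to\infty}T^{-1}\int_0^Tf_\lambda(w,w',w'')\,dt$$

is attained by a periodic function [14, 20]. We call any such function a *ground state*. Put $X_v=(v,v')$ and

$$J(T_1,T_2,v)=\int_{T_1}^{T_2}[f_\lambda(v,v',v'')-\mu(\lambda)]\,dt .$$

A function $v\in W^{2,1}_{loc}([0,\infty))$ is *good* if $J(0,T,v)$ is bounded in $T$. It is *minimal* if $X_v$ is bounded and $v$ minimizes the energy on every bounded interval, given the values of $X_v$ at the ends. Zaslavski [21] proved that for a generic integrand a generic initial state $X_v(0)$ determines exactly one minimal function.

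We ask whether the equilibria near the optimal configurations are as orderly as those configurations, and show that they are not. The main tools are the existence, uniqueness and stability theorems for minimal functions in [15, 21].

Set $m(\lambda)=\min\psi_\lambda$, so that $\mu(\lambda)\le m(\lambda)$. We begin with a preparatory statement.

**Proposition 1.1.** *There is $\lambda^*\in[3+\sqrt6,\infty)$ such that $\mu(\lambda)<m(\lambda)$ if and only if $\lambda<\lambda^*$. For $0<\lambda<\lambda^*$ the ground state $\gamma_\lambda$ is unique up to translation, and it is a hyperbolic periodic orbit of (1.2) within the level $H=-\mu(\lambda)$.*

The main result is the following.

**Theorem 1.1.** *There is a set $\mathcal E\subset(0,\lambda^*)$, with $\mathcal E\cap[\epsilon,\lambda^*)$ finite for every $\epsilon>0$, such that the following holds for all $\lambda\in(0,\lambda^*)\setminus\mathcal E$. The stable and unstable manifolds of $\gamma_\lambda$ meet along a homoclinic orbit, transversally within the level $H=-\mu(\lambda)$. This level contains a compact invariant set on which the flow of (1.2) has positive topological entropy.*

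The double-well integrands $\frac12r^2-bp^2+\frac14(w^2-1)^2$, $b>0$, correspond by scaling to $\lambda>1$. Among those with $\mu<m$, only finitely many are therefore excluded.

A *defect* is a nonperiodic solution of (1.2) on $R$ which approaches a translate of $\gamma_\lambda$ exponentially at each end. Defects exist without exceptions on the parameter.

**Theorem 1.2.** *For every $\lambda\in(0,\lambda^*)$ equation (1.2) has an odd defect and an even defect.*

The next theorem shows that, in this model, the Euler–Lagrange equation and the requirement of being good are very far from selecting one solution.

**Theorem 1.3.** *Let $\lambda\in(0,\lambda^*)\setminus\mathcal E$. There is an open set $\mathcal G\subset R^2$, whose complement has measure zero, such that for each $x\in\mathcal G$ the bounded solutions $v$ of (1.2) on $[0,\infty)$ with $X_v(0)=x$ include*

*(a) infinitely many good functions;*

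*(b) a continuum of functions which are not good but satisfy $T^{-1}J(0,T,v)\to0$.*

The closest earlier result is due to van den Berg and Lessard [1]. They combined the braid theory of [10] with rigorous numerics and proved that, for every $\lambda\ge2$, a return map of (1.2) has positive entropy on a compact invariant set. Czwórnóg and Wilczak [8], also with computer assistance, reached $\lambda=1.96908\ldots$, where the periodic orbit that forces the chaos disappears in a fold. This approach uses the saddle-foci $\pm\sqrt{\lambda-1}$, which are available only for $\lambda>3/2$. Theorem 1.1 and [1] together give the following.

**Corollary 1.1.** *For every $\lambda>0$, except possibly finitely many values or a sequence tending to zero, a return map of (1.2) has positive topological entropy on a compact invariant set.*

Near $\lambda=0$, symmetric homoclinic orbits can be obtained from the normal form of the reversible 1:1 resonance [12]. That normal form is integrable to every order, so it says nothing about transversality. For the related subcritical equation, Gaivão and Gelfreich [9] describe an exponentially small splitting governed by a Stokes constant, which they evaluate numerically. The general entropy theorem for reversible systems in [11] takes transversality as a hypothesis.

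Our proof does not estimate the splitting. A minimizer starting at $(0,0)$ forces a branch of the stable manifold of $\gamma_\lambda$ to cross a line of symmetry. Either this produces a transversal homoclinic orbit, or the branch coincides with its mirror image. In the second case the branch meets the line only once. By analyticity, the second case occurs either for a discrete set of parameters or for all of them. Finally, for $\lambda$ near $\lambda^*$, the stability theorem of [21] yields a minimizer which lingers near a constant state, and this forces several crossings.

Continuation in a parameter is a classical device in celestial mechanics [18, 19], where it starts from a perturbative computation. Here it starts from the phase transition at $\lambda^*$. The method does not show that $\mathcal E$ is empty, and it does not decide any individual small value of $\lambda$.

Proposition 1.1 is proved in Sections 2 and 3. The set $\mathcal E$ is studied in Section 4, and the theorems are proved in Section 5.

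## 2. Preliminaries

We omit $\lambda$ from the notation when it is fixed, and write $\langle\cdot\rangle$ for the mean of a periodic function. For $\lambda>1$ put $c_\lambda=\sqrt{\lambda-1}$. Then $m(\lambda)=-c_\lambda^4/4$, while $m(\lambda)=0$ for $\lambda\le1$.

For $\lambda$ in a bounded interval the integrands $f_\lambda$ belong to one class $\mathfrak M(4,2,2,a)$ of [21], and they depend continuously on $\lambda$ in the topology of that class. The next two propositions are therefore special cases of published results.

**Proposition 2.1** ([14, 15]; see [21, (1.7) and Proposition 2.1]). *For each $\lambda$ there is a continuous function $\pi^f:R^2\to R$ such that*

$$\Gamma(T_1,T_2,v):=J(T_1,T_2,v)-\pi^f(X_v(T_1))+\pi^f(X_v(T_2))\ge0$$

*for all $v\in W^{2,1}([T_1,T_2])$. For each $x\in R^2$ there is a function $v$ on $[0,\infty)$ with $X_v(0)=x$, with $X_v$ bounded, and with $\Gamma(0,T,v)=0$ for all $T>0$.*

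Such a function $v$ is called *perfect*. Perfect functions are minimal. Since $\Gamma$ is nonnegative and additive over intervals, it vanishes on every interval for a ground state.

**Proposition 2.2** ([15], [21, Propositions 2.7 and 2.2, Theorem 4.1]). *Let $\lambda_0>0$.*

*(a) There is a constant $C$ such that for all $\lambda$ near $\lambda_0$ every good function satisfies $|X_v(t)|\le C$ for all large $t$.*

*(b) If $v_1,v_2$ are minimal for $f_{\lambda_0}$, $X_{v_1}(0)=X_{v_2}(0)$, and $X_{v_1}(t_1)=X_{v_2}(t_2)$ for some $(t_1,t_2)\ne(0,0)$, then $v_1=v_2$.*

*(c) Suppose that $\bar v$ is the only minimal function for $f_{\lambda_0}$ with initial state $x$. Given $l,\epsilon>0$, there is $\delta>0$ such that $|X_v-X_{\bar v}|\le\epsilon$ on $[0,l]$ whenever $|\lambda-\lambda_0|\le\delta$, $v$ is minimal for $f_\lambda$, and $|X_v(0)-x|\le\delta$.*

**Proposition 2.3.** *(a) If $\Gamma(T_1,T_2,v)=0$, then $v$ is an analytic solution of (1.2) with $H=-\mu$.*

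*(b) Let $u\in W^{2,2}([T_1,T_2])$, and suppose that at each endpoint $u=0$ or $u'=0$. Then $J(T_1,T_2,u)\ge0$. If equality holds, the extension of $u$ by odd and even reflections, respectively, is a ground state.*

*Proof.* (a) The function $v$ minimizes $J$ among all functions with the same end states, on intervals of any length. It is thus a weak solution of (1.2), and hence an analytic one. Let $\beta$ be a smooth function equal to $0$ near $T_1$ and to $1$ near $T_2$. The function $v(t-\epsilon\beta(t))$ on $[T_1,T_2+\epsilon]$ has the same end states as $v$. The derivative of its action at $\epsilon=0$ is

$$\big[f(v,v',v'')-\mu-(v'')^2+(v'''+2v')v'\big](T_2)=-H-\mu,$$

and this must vanish.

(b) The extension is periodic and belongs to $W^{2,2}_{loc}(R)$. Since $f$ is even in each variable, its mean energy is $\mu+J(T_1,T_2,u)/(T_2-T_1)$. □

The existence of a threshold in the next proposition goes back to [6, 16]. We include a short proof.

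**Proposition 2.4.** *The function $\mu$ is continuous and $\mu(\lambda)\le-\lambda^2/6$. The set $\{\lambda>0:\mu(\lambda)<m(\lambda)\}$ is an interval $(0,\lambda^*)$ with $3+\sqrt6\le\lambda^*<\infty$.*

*Proof.* As a minimum over periodic functions of expressions affine in $\lambda$, the function $\mu$ is concave, hence continuous. The function $(4\lambda/3)^{1/2}\cos t$ has mean energy $-\lambda^2/6$, which is less than $m(\lambda)$ for $0<\lambda<3+\sqrt6$.

For $\lambda>1$ the substitution $w(t)=c_\lambda u(c_\lambda^{1/2}t)$ gives

$$f_\lambda-m(\lambda)=c_\lambda^4\big[\tfrac12(u'')^2-c_\lambda^{-1}(u')^2+\tfrac14(u^2-1)^2\big].$$

Hence $\mu<m$ if and only if $c_\lambda<c^*$, where $c^*$ is the supremum of $\langle(u')^2\rangle/\langle\frac12(u'')^2+\frac14(u^2-1)^2\rangle$ over nonconstant periodic $u$.

Finiteness of $c^*$ follows from an interpolation inequality (cf. [5]). On an interval $I$ of length one put $n=\|u''\|_{L^2(I)}$ and $k=|\int_Iu'|$. If $k\le2n$, then $\int_I(u')^2\le9n^2$. Otherwise $k/2\le|u'|\le3k/2$ on $I$. Then $u$ is within $k/16$ of $\{-1,1\}$ on a set of measure at most $1/2$, so $\int_I(u^2-1)^2\ge k^2/512$. In both cases $\int_I(u')^2\le C\int_I[(u'')^2+(u^2-1)^2]$ with an absolute constant $C$. Thus $c^*<\infty$, and $\lambda^*=1+(c^*)^2$. □

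**Proposition 2.5.** *If $w$ solves (1.2) on a closed interval of length $4\pi$ and $\psi''(w)\ge1$ there, then $w'$ has a zero in this interval.*

*Proof.* Take the interval to be $[0,4\pi]$ and put $\varphi=\sin^4(t/4)$. Then $\varphi$ and its first three derivatives vanish at both ends, and

$$\varphi''''+2\varphi''+\varphi=\tfrac3{32}+\tfrac9{16}\sin^2(t/4)>0 .$$

Differentiate (1.2), multiply by $\varphi$ and integrate. This gives $\int w'[\varphi''''+2\varphi''+\psi''(w)\varphi]\,dt=0$, and the bracket is positive. □

Two regular analytic arcs in the plane *meet with order $k$* at a point if a regular defining function of one has a zero of order $k$ along the other. Order one means transversality. The following fact is known (cf. [4]); we prove the form that we need.

**Proposition 2.6.** *Let $P$ be a hyperbolic fixed point, with positive eigenvalues, of an analytic area-preserving diffeomorphism $F$ of $R^2$. If arcs of its stable and unstable manifolds meet with finite odd order $k$ at a point other than $P$, then $P$ has a transversal homoclinic point.*

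*Proof.* By Moser's theorem [17] there are analytic coordinates on a square about $P$ in which

$$F(\xi,\eta)=(\Lambda(\xi\eta)\xi,\ \eta/\Lambda(\xi\eta)),\qquad \Lambda\ge\Lambda_0>1.$$

Iterating the given point forward, we obtain an unstable arc meeting the $\eta$-axis with order $k$ at $(0,\eta_0)$. Iterating backward, we obtain a stable arc meeting the $\xi$-axis with order $k$ at $(\xi_0,0)$. After changing signs of the coordinates, $\xi_0,\eta_0>0$.

As $k$ is odd, $\rho=(\xi\eta)^{1/k}$ is a regular analytic parameter on both arcs. They take the forms $(\rho^k/\bar\eta(\rho),\bar\eta(\rho))$ and $(\bar\xi(\rho),\rho^k/\bar\xi(\rho))$, with $\bar\xi,\bar\eta$ positive and analytic. For small $\rho>0$, the map $F^n$ sends the first point to the second, without leaving the square, if

$$D_n(\rho):=k\log\rho+n\log\Lambda(\rho^k)-\log(\bar\xi(\rho)\bar\eta(\rho))=0 .$$

We have $D_n(0+)=-\infty$, and $D_n(\rho)\to\infty$ as $n\to\infty$ for fixed $\rho$. So for large $n$ there is a zero $\rho_n$, and $\rho_n^k\le C\Lambda_0^{-n}$. Consequently

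$$\rho_nD_n'(\rho_n)=k+O(n\rho_n^k)+O(\rho_n)\ne0$$

for large $n$. In the coordinates $(\rho,\log\xi)$ the iterated unstable arc and the stable arc are graphs whose difference is $D_n$. They therefore meet transversally. □

## 3. Auxiliary results

Let $E>-m(\lambda)$. At a critical point of a solution with $H=E$ we have $(w'')^2=2(\psi(w)+E)>0$. Critical points are therefore isolated, and maxima alternate with minima. A *lap* is the part of a solution between consecutive critical points.

For $z=(a,b)\in R^2$ let $w_z$ be the maximal solution of (1.2) with

$$(w,w',w'',w''')(0)=\big(a,\ 0,\ -\sqrt{2(\psi(a)+E)},\ -b\big).$$

These are all the solutions in the level $H=E$ with a local maximum at $0$.

**Proposition 3.1.** *Every maximal solution with $H=E$ has a critical point after any given time in its domain. Let $\tau(z)$ be the first positive critical point of $w_z$, and define $F(z)=(a_1,b_1)$ and $S(z)$ by*

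$$w_{F(z)}(t)=-w_z(t+\tau(z)),\qquad S(z)=\int_0^{\tau(z)}[f(w_z,w_z',w_z'')+E]\,dt .$$

*Then $\tau,F,S$ are analytic in $(\lambda,E,z)$, and $F$ is a diffeomorphism of $R^2$ with $\det DF=1$. With $\mathcal R(a,b)=(a,-b)$,*

$$F^{-1}=\mathcal RF\mathcal R,\qquad a+a_1>0,\qquad dS=b_1\,da_1-b\,da. \tag{3.1}$$

*Proof.* We use the elementary estimate

$$\|w\|_{C^4(I)}\le C\big(\|w\|_{C(I)}+\|w''''+2w''\|_{C(I)}\big),\qquad |I|=1. \tag{3.2}$$

Suppose that $w'\ne0$ on $(t_0,T)$, where $T$ is the right end of the domain. By symmetry assume $w'>0$, so that $w$ is bounded below there.

Suppose $T<\infty$. Since $(w''+2w)''=-\psi'(w)$ is bounded above, so are $w''+2w$, $w''$ and $w$, in turn. Then (1.2) is a linear equation with bounded right side, and $w$ extends past $T$. Hence $T=\infty$.

By Proposition 2.5, $w$ cannot tend to $+\infty$, so it has a finite limit $c$. By (3.2) and interpolation, $w',w'',w'''\to0$. Thus $E=-\psi(c)\le-m$, a contradiction.

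The zeros $0$ and $\tau(z)$ of $w_z'$ are simple, so $\tau,F,S$ are analytic. From $w_{\mathcal Rz}(t)=w_z(-t)$ we obtain

$$w_{\mathcal RFz}(t)=-w_z(\tau(z)-t), \tag{3.3}$$

and hence $F\mathcal RF=\mathcal R$. This shows that $F$ is invertible, with inverse $\mathcal RF\mathcal R$. Since $w_z$ decreases on $[0,\tau]$, we have $a_1=-w_z(\tau)>-a$.

Let $\delta$ denote variation in $z$ at fixed $t$. Then

$$dS=(f+E)(\tau)\,d\tau+\big[w''\delta w'-(w'''+2w')\delta w\big]_0^\tau .$$

At $t=0$ we have $\delta w'=0$. At $t=\tau$ we have $\delta w'=-w''d\tau$, $\delta w=-da_1$, $w'''=b_1$ and $f+E=(w'')^2$. This proves the last identity in (3.1). Its exterior derivative gives $\det DF=1$. □

Note that $F^2$ is the first return map to the local maxima in the level $H=E$. From now on $0<\lambda<\lambda^*$ and, unless stated otherwise, $E=-\mu(\lambda)$. Then $S\ge0$ by Proposition 2.3(b).

For symmetry of ground states in the double-well case see [16]. The variable $(w')^{3/2}$ used below comes from [2], where it makes the action of a lap with fixed end values convex. We need convexity jointly with the logarithm of the amplitude.

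**Proposition 3.2.** *The ground state $\gamma$ is unique up to translation. If it is normalized by $\gamma(0)=A:=\max\gamma$, then $\gamma=w_P$, where $P=(A,0)$ is a fixed point of $F$. The point $P$ is the only zero of $S$. If $\lambda>1$, then $A>c_\lambda$.*

*Proof.* Let $w$ be a ground state. It is nonconstant because $\mu<m$, and it solves (1.2) with $H=-\mu$.

*Step 1: $w$ changes sign.* Otherwise we may assume $w\ge0$. For every constant $k$,

$$\mu=\big\langle\tfrac12(w''+w)^2-\tfrac\lambda2w^2+\tfrac14w^4\big\rangle\ge\big\langle kw-\tfrac12k^2-\tfrac\lambda2w^2+\tfrac14w^4\big\rangle .$$

If $\lambda\le3$, choose $k=\max_{y\ge0}(\frac\lambda2y-\frac14y^3)=\frac\lambda3(2\lambda/3)^{1/2}$. This gives $\mu\ge-\lambda^3/27>-\lambda^2/6$, contrary to Proposition 2.4. If $\lambda\ge3$, choose $k=c_\lambda$. The last integrand then equals

$$m+\tfrac14(w-c_\lambda)^2[(w+c_\lambda)^2-2]\ge m,$$

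contrary to $\mu<m$.

*Step 2: symmetry.* Since critical points are strict extrema, we may assume $w(0)=0<w'(0)$. Let $T_-<0<T_+$ be the adjacent critical points. The laps in one period have nonnegative actions with sum zero, so $J(T_-,T_+,w)=0$. Applying Proposition 2.3(b) to the two parts of this lap gives $J(0,T_+,w)=0$. The reflected extension of $w|_{[0,T_+]}$ is then a ground state. It is analytic, so it equals $w$. Thus $w$ is odd about $0$ and even about $T_+$.

*Step 3: a convex functional.* Call a smooth function $u$ on $[0,T]$ a *quarter arc* if $u(0)=0$, $u'>0$ on $[0,T)$, and $u'(T)=0>u''(T)$. Define $\theta$ and $\zeta$ by

$$u(T)=e^\theta,\qquad u=e^\theta y,\qquad y'=\zeta(y)^{2/3}. \tag{3.4}$$

Then $\zeta$ belongs to the convex set $Z$ of positive functions in $C^1([0,1))$ for which $\zeta(y)(1-y)^{-3/4}$ lies between positive constants and $\zeta'(y)(1-y)^{1/4}$ is bounded.

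Conversely, each $(\theta,\zeta)\in R\times Z$ defines by (3.4) a function $u$ on a finite interval $[0,T]$ with $u(0)=u'(T)=0$. Its second derivative $u''=\frac23e^\theta\zeta^{1/3}\zeta'$ is bounded. A change of variables and Proposition 2.3(b) give

$$0\le e^{-2\theta}J(0,T,u)=\Phi(\theta,\zeta):=\int_0^1\big[\tfrac29(\zeta')^2+G_y(\theta,\zeta(y))\big]\,dy,$$

where

$$G_y(\theta,\zeta)=\rho^2\zeta^{-2/3}-\zeta^{2/3},\qquad \rho=e^{-\theta}[\psi(e^\theta y)-\mu]^{1/2}.$$

Put $\nu=\sqrt{-\mu}$ and $\kappa=\nu+(1-\lambda)/2$. The inequality $\mu<m$ implies $\kappa>0$. Moreover

$$\rho^2=g^2+\kappa y^2,\qquad g=\tfrac12e^\theta y^2-\nu e^{-\theta}.$$

Since $g_{\theta\theta}=g$ and $g_\theta>0$, for $y>0$ we have

$$\rho\rho_{\theta\theta}=g^2+\kappa y^2g_\theta^2/\rho^2>0 .$$

The second derivatives of $G=G_y$ therefore satisfy

$$G_{\theta\theta}>2\rho_\theta^2\zeta^{-2/3},\qquad G_{\zeta\zeta}>\tfrac{10}9\rho^2\zeta^{-8/3},\qquad G_{\theta\zeta}=-\tfrac43\rho\rho_\theta\zeta^{-5/3}.$$

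As $20/9>16/9$, the Hessian of $G_y$ is positive definite for $y>0$.

Let $(\theta_0,\zeta_0)$ describe the quarter arc of a ground state, so that $\Phi(\theta_0,\zeta_0)=0$. Using $\Phi\ge0$ at the midpoint, and convexity of $(\zeta')^2$, we obtain for all $(\theta,\zeta)\in R\times Z$

$$\Phi(\theta,\zeta)\ge\int_0^1\Big[G_y(\theta,\zeta)+G_y(\theta_0,\zeta_0)-2G_y\Big(\frac{\theta+\theta_0}2,\frac{\zeta+\zeta_0}2\Big)\Big]dy. \tag{3.5}$$

The integrand is nonnegative, and the integral vanishes only for $(\theta,\zeta)=(\theta_0,\zeta_0)$. Together with Step 2 this proves uniqueness.

*Step 4.* The symmetries of $\gamma$ give $\gamma=w_P$ and $F(P)=P$. If $S(z)=0$, the even extension of the first lap of $w_z$ is a ground state with a local maximum at $0$. Hence $z=P$. Finally, multiplying (1.2) by $\gamma$ and averaging gives $\mu=-\frac14\langle\gamma^4\rangle$. For $\lambda>1$ it follows that $A^4\ge-4\mu>c_\lambda^4$. □

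**Proposition 3.3.** *The fixed point $P$ is hyperbolic, and its stable eigenvector has nonzero first component.*

*Proof.* We first show that $D^2S(P)$ is positive definite. It is nonnegative, since $P$ minimizes $S$. Suppose that $S(P+\epsilon h)=o(\epsilon^2)$ for some $h\in R^2$, and put $w_\epsilon=w_{P+\epsilon h}$.

For small $\epsilon$ the first lap of $w_\epsilon$ has exactly one zero. It divides the lap into two parts, each of nonnegative action. The first part, read backwards, is thus a quarter arc with $\Phi(\theta_\epsilon,\zeta_\epsilon)=o(\epsilon^2)$. The functions $\theta_\epsilon$ and $\zeta_\epsilon(y)$ are smooth in $(\epsilon,y)$ for $1/4\le y\le3/4$. On the relevant compact set the Hessian of $G_y$ is uniformly positive, so (3.5) gives

$$|\theta_\epsilon-\theta_0|^2+\int_{1/4}^{3/4}|\zeta_\epsilon-\zeta_0|^2dy=o(\epsilon^2).$$

Hence $\partial_\epsilon\theta_\epsilon$ and $\partial_\epsilon\zeta_\epsilon(y)$ vanish at $\epsilon=0$ for $1/4\le y\le 3/4$.

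Let $\dot w=\partial_\epsilon w_\epsilon|_{\epsilon=0}$. Differentiate the identity

$$w_\epsilon'=-e^{\theta_\epsilon}\zeta_\epsilon(e^{-\theta_\epsilon}w_\epsilon)^{2/3}$$

once in $\epsilon$ and, separately, once in $t$. We find that $\dot w$ and $\gamma'$ satisfy the same homogeneous linear first-order equation on an interval. So $\dot w=C\gamma'$ there, and by analyticity everywhere. Since $\dot w'(0)=0\ne\gamma''(0)$, we get $C=0$. Thus $h=(\dot w(0),-\dot w'''(0))=0$, as required.

Put $M=DF(P)$ and $Q(h)=h_1h_2$. Linearizing the last identity of (3.1) at $P$ gives

$$Q(Mh)-Q(h)=D^2S(P)[h,h]\ge c|h|^2,\qquad c>0. \tag{3.6}$$

If $M$ had an eigenvalue of modulus one, some real sequence $M^nh$ would be bounded and bounded away from zero. By (3.6), $Q(M^nh)\to\infty$, which is impossible. So $P$ is hyperbolic. For an eigenvector $h$, (3.6) also implies $Q(h)\ne0$. □

This completes the proof of Proposition 1.1. Denote the stable eigenvalue by $\sigma=\sigma_\lambda$, so that $0<|\sigma|<1$.

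**Proposition 3.4.** *The quantities $\mu(\lambda)$, $P_\lambda$ and $\sigma_\lambda$ are analytic on $(0,\lambda^*)$. The stable manifold of $P_\lambda$ is the image of an injective immersion $\phi_\lambda:R\to R^2$, jointly analytic in $(\lambda,s)$, such that*

$$F_\lambda(\phi_\lambda(s))=\phi_\lambda(\sigma_\lambda s),\qquad \phi_\lambda(0)=P_\lambda, \tag{3.7}$$

*and the first component of $\phi_\lambda'(0)$ is $-1$.*

*Proof.* Fix $\lambda_0$ and put $E_0=-\mu(\lambda_0)$. By Proposition 2.2(a), $P_\lambda$ is bounded near $\lambda_0$. Every limit point of $P_\lambda$ as $\lambda\to\lambda_0$ is a zero of $S_{\lambda_0,E_0}$. Hence $P_\lambda$ is continuous.

By Proposition 3.3, for $(\lambda,E)$ near $(\lambda_0,E_0)$ the map $F_{\lambda,E}$ has a locally unique fixed point $P(\lambda,E)$, which is analytic. Let $\bar S(\lambda,E)$ and $\bar\tau(\lambda,E)$ be the values of $S$ and $\tau$ there. By Proposition 2.3(b), the function

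$$\bar S(\lambda_0,E)-(E-E_0)\bar\tau(\lambda_0,E)$$

is nonnegative. It vanishes at $E_0$, so $\partial_E\bar S(\lambda_0,E_0)=\bar\tau(\lambda_0,E_0)>0$. The equation $\bar S=0$ thus has a locally unique solution $E(\lambda)$, which is analytic. By continuity and local uniqueness, $E(\lambda)=-\mu(\lambda)$ and $P(\lambda,E(\lambda))=P_\lambda$.

The analytic stable manifold theorem with parameters [3] gives $\phi_\lambda$ for small $s$. The normalization is possible by Proposition 3.3. The formula $\phi(s)=F^{-n}\phi(\sigma^ns)$ extends $\phi$ to $R$. □

Let $v$ be a perfect function. By Propositions 2.3 and 3.1 its critical points in $[0,\infty)$ form a sequence $t_0<t_1<\cdots$ tending to infinity. Define $z_n$ by

$$w_{z_n}(t)=\pm v(t_n+t), \tag{3.8}$$

with the plus sign at maxima and the minus sign at minima. Then $z_{n+1}=F(z_n)$.

**Proposition 3.5.** *We have $\sigma>0$. For every perfect function $v$ there is $s_0\in R$ with $z_n=\phi(\sigma^ns_0)$ for all $n$. If $X_v(0)=(x_1,0)$ with $|x_1|<A$, then $s_0>0$.*

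*Proof.* By (3.2) the sequence $z_n$ is bounded. The sums

$$\sum_{n<k}S(z_n)=\pi^f(X_v(t_0))-\pi^f(X_v(t_k))$$

are bounded as well, so $S(z_n)\to0$. By Proposition 3.2, $z_n\to P$. Thus $z_0=\phi(s_0)$ for some $s_0$.

Now let $X_v(0)=(x_1,0)$ with $|x_1|<A$. This point lies inside the Jordan curve $X_\gamma(R)$. Suppose that $X_v$ reaches the curve. Following $v$ up to that time, and a translate of $\gamma$ afterwards, gives a function with $\Gamma=0$. By Proposition 2.3(a) this function is analytic, so it is a translate of $\gamma$. This contradicts the position of $X_v(0)$.

Hence $X_v$ stays inside the curve, and $|v|<A$. In particular $s_0\ne0$. The first coordinate of $z_n$ equals $A-\sigma^ns_0(1+o(1))$ and is less than $A$ for all $n$. Therefore $\sigma>0$ and $s_0>0$. Such functions $v$ exist by Proposition 2.1, so $\sigma>0$ in every case. □

## 4. A splitting result

Put $N=\mathcal RF$. By Proposition 3.1,

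$$N^2=\mathrm{id},\qquad FN=NF^{-1},\qquad \det DN=-1,\qquad N(P)=P .$$

Thus $N\phi$ parametrizes the unstable manifold of $P$. Let $\ell$ be the set of fixed points of $N$. By (3.3), $z\in\ell$ if and only if $w_z$ is odd about $\tau(z)/2$.

By Kerékjártó's theorem [7], an orientation-reversing involutive homeomorphism of the plane is topologically conjugate to the reflection in a line. So $R^2\setminus\ell$ has two components $\Omega_-$ and $\Omega_+$, and $N$ interchanges them.

On $\ell$ we have $a=a_1$, and hence $a>0$ by (3.1). The half-plane $\Pi=\{(a,b):a\le0\}$ therefore lies in one component, which we call $\Omega_-$. Since $F^{-1}\Pi=N\mathcal R\Pi=N\Pi$, we obtain

$$z\in\Pi\quad\Longrightarrow\quad z\in\Omega_-\ \text{ and }\ F^{-1}(z)\in\Omega_+ . \tag{4.1}$$

**Proposition 4.1.** *For every $\lambda\in(0,\lambda^*)$ there is $s_*>0$ such that $\phi(s_*)\in\ell$ and $\phi(s)$ lies in different components of $R^2\setminus\ell$ for $s$ slightly below and slightly above $s_*$.*

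*Proof.* Take a perfect function with initial state $(0,0)$. Then $t_0=0$ and $z_0\in\Pi$. By Proposition 3.5, $z_0=\phi(s_0)$ with $s_0>0$. By (4.1), $\phi(s_0)\in\Omega_-$ and $\phi(s_0/\sigma)\in\Omega_+$. The analytic map $N\phi-\phi$ is not identically zero, so it has finitely many zeros in $[s_0,s_0/\sigma]$. The component changes at one of them. □

**Definition.** Let $\mathcal E$ be the set of $\lambda\in(0,\lambda^*)$ for which there is an analytic function $\chi:(0,\infty)\to(0,\infty)$ with $\chi'<0$ and

$$N\phi(s)=\phi(\chi(s)). \tag{4.2}$$

So $\lambda\in\mathcal E$ means that the branch $\phi((0,\infty))$ is also a branch of the unstable manifold.

**Proposition 4.2.** *(a) If (4.2) holds on some nonempty open interval $I\subset(0,\infty)$ with a positive analytic function $\chi$, then $\lambda\in\mathcal E$.*

*(b) If $\lambda\in\mathcal E$, there is only one $s>0$ with $\phi(s)\in\ell$. At this point $\chi(s)=s$ and $DN\,\phi'(s)=-\phi'(s)$.*

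*Proof.* (a) Since $\phi$ is an injective immersion, $\chi$ is uniquely determined and $\chi'\ne0$. Take $I$ maximal, and suppose that it has an endpoint $\bar s\in(0,\infty)$. The monotone function $\chi$ has a limit $\bar\chi\in[0,\infty]$ there. Put $q=N\phi(\bar s)$.

If $\bar\chi$ is $0$ or $\infty$, then $q=\lim_{s\to\bar\chi}\phi(s)$, and (3.7) gives $F(q)=q$. But $F(q)=N\phi(\bar s/\sigma)\ne q$.

If $0<\bar\chi<\infty$, choose analytic coordinates near $q$ in which $\phi(s)=(s,0)$ for $s$ near $\bar\chi$. The second coordinate of $N\phi(s)$ vanishes on one side of $\bar s$, hence on a neighborhood of $\bar s$. So $\chi$ extends past $\bar s$, contrary to maximality.

Thus $I=(0,\infty)$. Applying $F$ to (4.2) gives $\chi(s/\sigma)=\sigma\chi(s)$. Since $0<\sigma<1$, it follows that $\chi'<0$.

(b) The relation $\phi(s)\in\ell$ is equivalent to $\chi(s)=s$, which has at most one solution. There $DN\,\phi'=\chi'\phi'$ with $\chi'<0$, and the eigenvalues of $DN$ are $\pm1$. □

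**Proposition 4.3.** *There is $\delta>0$ such that $\mathcal E\cap(\lambda^*-\delta,\lambda^*)=\emptyset$.*

*Proof.* At $\lambda^*$ we have $\mu=m$, so the constant $c^*=c_{\lambda^*}$ is a ground state and hence a minimal function. By Proposition 2.2(b), with $v_1\equiv c^*$ and $(t_1,t_2)=(1,0)$, it is the only minimal function with initial state $(c^*,0)$. Also $\psi''_{\lambda^*}(c^*)=2(\lambda^*-1)>1$.

Let $\lambda<\lambda^*$ be close to $\lambda^*$, and let $v$ be a perfect function for $f_\lambda$ with $X_v(0)=(c_\lambda,0)$. By Proposition 2.2(c), $v>0$ and $\psi_\lambda''(v)\ge1$ on $[0,20\pi]$. By Proposition 2.5, $v$ has at least four critical points in this interval. Hence it has at least two positive local minima.

By (3.8) there are indices $n<k$ with $z_n,z_k\in\Pi$. Since $c_\lambda<A$, Proposition 3.5 gives $z_j=\phi(\sigma^js_0)$ with $s_0>0$. We use this formula also to define $z_{-1}$. By (4.1),

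$$z_{n-1}\in\Omega_+,\qquad z_n\in\Omega_-,\qquad z_{k-1}\in\Omega_+ .$$

In particular $k-1>n$. The branch $\phi((0,\infty))$ therefore meets $\ell$ at least twice, and $\lambda\notin\mathcal E$ by Proposition 4.2(b). □

**Theorem 4.1.** *The set $\mathcal E\cap[\epsilon,\lambda^*)$ is finite for every $\epsilon>0$. If $\lambda\in(0,\lambda^*)\setminus\mathcal E$, then arcs of the stable and unstable manifolds of $P_\lambda$ meet with finite odd order at a point other than $P_\lambda$.*

*Proof.* Fix $\lambda_0\in(0,\lambda^*)$. Take $s_*$ from Proposition 4.1 and put $z_*=\phi_{\lambda_0}(s_*)$. The linear involution $DN_{\lambda_0}(z_*)$ has determinant $-1$. Choose nonzero linear forms $k_\pm$ with $k_\pm\circ DN_{\lambda_0}(z_*)=\pm k_\pm$, and set

$$\xi=\tfrac12k_+(z+N_\lambda z),\qquad \eta=\tfrac12k_-(z-N_\lambda z).$$

For $\lambda$ near $\lambda_0$ these are coordinates near $z_*$, jointly analytic in $(\lambda,z)$. In them $N_\lambda$ is the reflection $(\xi,\eta)\mapsto(\xi,-\eta)$, and $\ell$ is the line $\eta=0$. By Proposition 4.1, for $\lambda=\lambda_0$ the function $\eta(\phi(s))$ has an isolated zero at $s_*$ and changes sign there.

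*Suppose that $\lambda_0\notin\mathcal E$.* We compare the stable arc through $z_*$ with its mirror image, which is an unstable arc. If the tangent at $z_*$ is not parallel to the $\eta$-axis, the two arcs are graphs $\eta=\pm g(\xi)$, where $g$ changes sign. They meet with finite odd order. Otherwise they are graphs $\xi=g(\eta)$ and $\xi=g(-\eta)$. The function $g(\eta)-g(-\eta)$ is odd and analytic, and by Proposition 4.2(a) it is not identically zero. Again the order is finite and odd. This proves the second assertion.

*Suppose that $\lambda_0$ is the limit of distinct points $\lambda_j\in\mathcal E$.* The sign change persists under perturbation. So there are $s_j\to s_*$ such that $\phi_{\lambda_j}(s_j)$ is fixed by $N_{\lambda_j}$. By Proposition 4.2(b), the tangent there is parallel to the $\eta$-axis. By continuity the same holds at $(\lambda_0,s_*)$.

By the implicit function theorem, the curves $\phi_\lambda(s)$, for $(\lambda,s)$ near $(\lambda_0,s_*)$, are graphs $\xi=g(\lambda,\eta)$. Here $g$ is analytic on a rectangle $|\lambda-\lambda_0|<\delta$, $|\eta|<\delta$.

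For large $j$, (4.2) holds at $\lambda_j$ with $\chi(s_j)=s_j$. Hence $g(\lambda_j,\cdot)$ is even near $0$, and so on all of $(-\delta,\delta)$. For each fixed $\eta$, the analytic function

$$\lambda\mapsto g(\lambda,\eta)-g(\lambda,-\eta)$$

has zeros accumulating at $\lambda_0$, so it vanishes identically. By Proposition 4.2(a), a whole neighborhood of $\lambda_0$ lies in $\mathcal E$.

The set of accumulation points of $\mathcal E$ in $(0,\lambda^*)$ is therefore both open and closed in $(0,\lambda^*)$. By Proposition 4.3 it is not the whole interval, so it is empty. Using Proposition 4.3 once more, we conclude that $\mathcal E\cap[\epsilon,\lambda^*)$ is finite. □

## 5. Proofs of Theorems 1.1–1.3

*Proof of Theorem 1.1.* Let $\mathcal E$ be the set defined in Section 4, and let $\lambda\in(0,\lambda^*)\setminus\mathcal E$. By Theorem 4.1 and Proposition 2.6, $P$ has a transversal homoclinic point. Since $F^2$ is the return map, this gives a transversal homoclinic orbit of $\gamma$ in the level $H=-\mu$.

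By the Smale–Birkhoff theorem [13, 18] there are an integer $d\ge1$, a compact hyperbolic set $K$ of $F^d$, and a homeomorphism

$$\{0,1\}^{\mathbb Z}\to K,\qquad \omega\mapsto q_\omega, \tag{5.1}$$

which conjugates the shift to $F^d$ and sends the zero sequence to $P$. The set $K'=K\cup F(K)\cup\dots\cup F^{d-1}(K)$ is compact and $F$-invariant, and $F^2$ has positive entropy on it. The solutions $w_z$, $z\in K'$, fill a compact invariant set of the flow. On this set the flow is the suspension of $F^2|_{K'}$ with the continuous positive return time $\tau+\tau\circ F$. Its entropy is therefore positive. □

*Proof of Theorem 1.2.* Let $z_*=\phi(s_*)\in\ell$ be given by Proposition 4.1. Then $F^nz_*\to P$ geometrically. The durations of the successive laps of $w_{z_*}$ converge geometrically to $\tau(P)$. Hence $w_{z_*}$ exists for all positive times and approaches a translate of $\gamma$ exponentially. It is odd about $\tau(z_*)/2$, so the same holds at $-\infty$. It is not periodic, because $z_*\ne P$. A translate of it is an odd defect.

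The equality $Nz_*=z_*$ means that $\phi(\sigma s_*)=\mathcal R\phi(s_*)$. So the second coordinate of $\phi(s)$ vanishes for some $s\in[\sigma s_*,s_*]$. The solution $w_{\phi(s)}$ is even, and the same argument shows that it is a defect. □

*Proof of Theorem 1.3.* Consider the analytic map

$$\Xi(s,t)=X_{w_{\phi(s)}}(t)$$

on the open subset of $R^2$ where it is defined. By Propositions 2.1 and 3.5, every $x\in R^2$ is the initial state of a perfect function, and this function is a translate of some $w_{\phi(s)}$. Thus $\Xi$ maps onto $R^2$. Let $\mathcal G$ be the image of the set of regular points of $\Xi$. It is open, and by Sard's theorem its complement has measure zero.

Let $x=\Xi(\bar s,\bar t)$, where $(\bar s,\bar t)$ is a regular point. The local stable manifolds $W^s_{loc}(q)$, $q\in K$, are uniformly contracted and depend continuously on $q$ in the $C^1$ topology [13]. Fix $n$ such that $F^{dn}\phi(\bar s)$ is an interior point of the arc $W^s_{loc}(P)$. For $q\in K$ near $P$, the curve $F^{-dn}W^s_{loc}(q)$ contains an arc which is $C^1$-close to $\phi$ on a fixed neighborhood of $\bar s$.

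The regular solution of $\Xi=x$ persists when $\phi$ is replaced by such an arc. By (5.1) there is therefore an integer $L\ge1$ with the following property. For every $\omega$ with $\omega_j=0$ for all $j\le L$, there is $(z_\omega,t_\omega)$, in a fixed small neighborhood of $(\phi(\bar s),\bar t)$, such that

$$X_{w_{z_\omega}}(t_\omega)=x,\qquad |F^{dn+i}z_\omega-F^iq_\omega|\le Ce^{-ci}\quad(i\ge0). \tag{5.2}$$

The positive constants $C,c$ do not depend on $\omega$. Put $v_\omega(t)=w_{z_\omega}(t+t_\omega)$.

The forward orbits of the points $z_\omega$ stay in one compact set. The durations of their laps thus lie between positive constants, and $v_\omega$ is a bounded solution on $[0,\infty)$ with initial state $x$. Let $i(T)$ be the number of its laps in $[0,T]$; it is comparable to $T$ for large $T$. Since $S$ is locally Lipschitz, (5.2) gives

$$J(0,T,v_\omega)=\sum_{0\le i<i(T)}S(F^iq_\omega)+O(1), \tag{5.3}$$

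uniformly in $T$ and $\omega$. All terms of the sum are nonnegative. If $\omega_j=1$, the term with $i=dj$ is at least

$$c_0=\min\{S(q_{\omega'}):\omega'_0=1\},$$

and $c_0>0$ by Proposition 3.2.

(a) Let $\omega$ contain exactly $k$ ones, with $k$ finite. Then $F^iq_\omega\to P$ geometrically, so the sum in (5.3) is bounded and $v_\omega$ is good. Also $\sup_TJ(0,T,v_\omega)\ge kc_0-O(1)$. As $k$ is arbitrary, there are infinitely many different good functions $v_\omega$.

(b) Let the ones of $\omega$ form an infinite set of density zero in the positive integers. By (5.3), $J(0,T,v_\omega)\to\infty$, so $v_\omega$ is not good. For each fixed $k$, the indices within distance $k$ of a one also have density zero. By continuity of (5.1), the averages of $S(F^iq_\omega)$ tend to $S(P)=0$. Hence $T^{-1}J(0,T,v_\omega)\to0$.

There is a continuum of such sequences $\omega$. A solution has only countably many maxima, so $v_\omega$ determines $z_\omega$ up to countably many choices. By (5.2), $z_\omega$ determines $\omega$ up to changes in finitely many entries. Each function $v_\omega$ thus arises from at most countably many sequences, and we obtain a continuum of different solutions. □
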